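# Sharp smoothness thresholds for kernel-based variable selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A convenient way to select variables is to fit a Gaussian kernel ridge regression and threshold the empirical norms of its partial derivatives. The original guarantee for this method places the regression function in the Gaussian reproducing kernel Hilbert space (RKHS), where no nonzero function has an uninformative variable. This article asks how large a gradient the fit assigns to such a variable. The answer depends on the sum of the smoothness $s$ of the regression function and the smoothness $t$ of the design density. On a cube of fixed dimension, with a bandwidth of constant order, there are exactly three regimes. If $s+t>3/2$, every admissible ridge parameter gives sparsistency. If $1<s+t\le 3/2$, every deterministic sequence of ridge parameters fails for some model, yet a randomly drawn one succeeds. If $s+t\le1$, there is a model for which even oracle tuning fails. In particular, a smooth design allows exact selection for every square-integrable regression function.

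## 1 Introduction

Nonparametric variable selection seeks the predictors on which a regression function depends, without committing to a form for that dependence. Partial derivatives offer a natural criterion. He, Wang and Lv [6] turned it into a three-step method: fit a kernel ridge regression, differentiate the fit, and keep the variables whose derivatives have large empirical norm. They proved sparsistency when the regression function belongs to the RKHS, and recommended the Gaussian kernel because it is universal.

For that kernel, the hypothesis excludes every nonzero sparse model. A member of the Gaussian RKHS extends to a real-analytic function that vanishes at infinity. If it is constant in one coordinate on an open set, it is therefore zero; see [18, 11] for the cases of constants and polynomials. So the fit assigns a spurious gradient to every uninformative variable, even with unlimited data. Universality does not control this gradient, and it is natural to ask when it disappears as the ridge parameter decreases.

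Gradient-based methods are commonly justified by showing that the true gradient is estimated consistently [14, 5, 20]. For kernel ridge regression, derivative bounds are available under source conditions [4, 10]. Hou and Li [7] recently obtained them for Hölder smoothness $s>1$, using a Gaussian kernel with shrinking bandwidth and no smoothness of the design density. This route requires a differentiable regression function. Lin and Reimherr [9] showed that a fixed bandwidth suffices for optimal prediction outside the RKHS. Other related work treats high-dimensional hypercube and Gaussian designs [21], or selects variables by optimizing the kernel [8].

This article determines when the method of [6] is sparsistent with a bandwidth of constant order, such as the median pairwise distance used there. We bound the spurious gradient directly, without estimating the true one. Smoothness of the design density then compensates, derivative for derivative, for roughness of the regression function. This resembles double robustness in conditional independence testing [15], although the method never estimates the design. For $s,t>0$ the outcome is as follows.

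| Smoothness | Any prescribed ridge sequence | Randomized ridge |
|---|---|---|
| $s+t>3/2$ | sparsistent | sparsistent |
| $1<s+t\le3/2$ | fails for some model | sparsistent |
| $s+t\le1$ | fails for some model | fails for some model, as does oracle tuning |

The proofs draw on several classical ideas. The exponent $3/2$ occurs in the $H^1$ error of Legendre projections [1], and our weighted estimate for these projections follows Pollard [13] and Muckenhoupt [12]. We also use the commuting differential operator of Slepian and Pollak [16], the decay of inverses of band matrices [2], and an argument of Rademacher–Menshov type. To our knowledge, the trade-off between $s$ and $t$, its two thresholds and the benefit of randomization are new.

Section 2 describes the method, and Section 3 establishes the threshold $3/2$. Section 4 gives two examples. Section 5 introduces randomized tuning and establishes the threshold $1$. Section 6 concludes, and the proofs are in the Appendix.

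## 2 The method

### 2.1 Regression in the Gaussian RKHS

Let $(\mathbf x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(\mathbf x,y)$, where $\mathbf x=(x^1,\dots,x^p)\in\mathcal X=[-1,1]^p$, $p$ is fixed and $\mathbb Ey^2<\infty$. Throughout, the law $\rho$ of $\mathbf x$ has a density $w$ bounded above and away from zero. Put $f^*(\mathbf x)=\mathbb E(y\mid\mathbf x)$. We write $\|\cdot\|$, $\|\cdot\|_\rho$ and $\|\cdot\|_n$ for the Lebesgue, population and empirical $L^2$ norms.

Let $\mathcal H_K$ be the RKHS of $K(\mathbf x,\mathbf x')=\exp\{-|\mathbf x-\mathbf x'|^2/(2\sigma^2)\}$. The fit and the population smoother are
$$
\widehat f=\arg\min_{f\in\mathcal H_K}\ \|y-f\|_n^2+\lambda\|f\|_K^2,\qquad
S_\lambda h=\arg\min_{f\in\mathcal H_K}\ \|h-f\|_\rho^2+\lambda\|f\|_K^2 .
$$
The operator $S_\lambda$ is a self-adjoint contraction on $L^2(\rho)$. It reproduces polynomials up to a degree of order
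$$
m=m_\lambda=\frac{\log(1/\lambda)}{\log\log(1/\lambda)} .
$$

### 2.2 Gradient-based selection

The method computes $\widehat g_l=\partial_l\widehat f$ and returns
$$
\widehat{\mathcal A}_v=\{l:\|\widehat g_l\|_n^2>v\}.
$$
The true active set $\mathcal A^*$ consists of those $l$ for which $f^*$ is not almost everywhere equal to a function of the other coordinates. For $f^*\in C^1$ this is the definition in [6]. For $l\notin\mathcal A^*$ we call $\partial_lS_\lambda f^*$ the *spurious gradient*.

### 2.3 Tuning

A possibly data-dependent sequence $(\lambda_n,\sigma_n)$ is *admissible* if $\lambda_n\to0$ in probability and
$$
\mathbb P(\lambda_n\ge\underline\lambda_n,\ \sigma_n\in\Sigma)\to1
$$
for a compact interval $\Sigma\subset(0,\infty)$ and a deterministic sequence with $\log(1/\underline\lambda_n)=n^{o(1)}$. This covers the median bandwidth and every polynomially decaying ridge parameter, including those in the theory of [6]. Our default threshold is $v_n=1/\log\log(1/\lambda_n)$.

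## 3 Asymptotic sparsistency

Let $\mathcal P_d$ be the polynomials of degree at most $d$ in each variable, and let $\mathcal E_d(f)=\inf_{Q\in\mathcal P_d}\|f-Q\|$. Denote by $\mathcal C^s$ the Hölder–Zygmund class $B^s_{\infty,\infty}$, which is the ordinary Hölder class for noninteger $s$. The notation $O(m^{-\infty})$ means $O(m^{-a})$ for every $a$.

**Assumption 1:** For some $t>0$ and each $l\notin\mathcal A^*$, the function $x^l\mapsto w(\mathbf x)$ is bounded in $\mathcal C^t[-1,1]$, uniformly in the other coordinates.

**Assumption 2:** For some $s>0$, $\mathcal E_d(f^*)=O(d^{-s})$.

Assumption 1 allows dependent predictors and asks for no regularity along the informative directions. Assumption 2 holds for $f^*\in\mathcal C^s(\mathcal X)$ and for the Sobolev class $H^s(\mathcal X)$ [1, 3].

**Theorem 1.** *Suppose the condition in Assumption 1 holds for a given $l\notin\mathcal A^*$. There is $c_1>0$ such that, for every $\epsilon>0$ and uniformly in $\sigma\in\Sigma$,*
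$$
\|\partial_lS_\lambda f^*\|_\rho\le C\,m^{(3/2-t+\epsilon)_+}\,\mathcal E_{c_1m}(f^*)+O(m^{-\infty})\qquad\text{as }\lambda\to0 .
$$

Theorem 1 involves $f^*$ only through its $L^2$ approximation error. It therefore applies even when the fitted gradients of the informative variables diverge.

**Theorem 2.** *Suppose Assumption 1 holds and the tuning is admissible.*

*(a) If Assumption 2 holds and $s+t>3/2$, then $\mathbb P(\widehat{\mathcal A}_{v_n}=\mathcal A^*)\to1$.*

*(b) If $t>3/2$, then for every $f^*\in L^2$ there is $v_0>0$ such that $\mathbb P(\widehat{\mathcal A}_v=\mathcal A^*)\to1$ for each fixed $v\in(0,v_0)$.*

The condition in part (a) cannot be relaxed, even to an equality.

**Theorem 3.** *Let $p\ge3$, $s,t>0$ and $s+t\le3/2$. Fix $\sigma$ and a deterministic admissible sequence $\lambda_n$. There are $f^*\in\mathcal C^s(\mathcal X)$ with $\mathcal A^*=\{1,3\}$, a positive density $w\in\mathcal C^t(\mathcal X)$ and a subsequence along which*
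$$
\|\partial_2S_{\lambda_n}f^*\|_\rho\ge c\,m_{\lambda_n}^{3/2-s-t},\qquad
\mathbb P(\widehat{\mathcal A}_v=\mathcal A^*\text{ for some }v)\to0 .
$$

The failure is caused by bias and occurs for noiseless responses too. For $s=1.2$ and $t=0.2$, the regression function is continuously differentiable, yet the fitted gradient norm of an uninformative variable is unbounded.

## 4 Theoretical examples

### 4.1 Discontinuous regression functions

A regression tree is a finite linear combination of indicators of boxes. It lies in $H^s$ for every $s<1/2$, so Theorem 2(a) applies whenever $t>1$. The method then recovers its variables, although its gradient is zero almost everywhere. For a Gaussian design truncated to the cube, with any nonsingular covariance, Theorem 2(b) covers all square-integrable regression functions.

### 4.2 Independent uninformative variables

Suppose $z=x^l$ is uninformative and independent of the other coordinates $u$, with a possibly discontinuous density. Let $(\nu_i,\psi_i)$ be the eigenpairs of the kernel integral operator in $u$, and write $f^*=\sum_ia_i\psi_i$. If $S^{z}$ denotes the univariate smoother in $z$, then
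$$
\|\partial_lS_\lambda f^*\|_\rho^2=\sum_ia_i^2\,\|(S^z_{\lambda/\nu_i}1)'\|_\rho^2 .
$$
The quantity $\|(S^z_\eta1)'\|_\rho$ is $O(\eta^{-1/2})$, and it tends to zero as $\eta\to0$ by Lemma 1(b) in the Appendix. By dominated convergence, the spurious gradient vanishes for every $f^*\in L^2$. The obstruction in Theorem 3 thus comes from rough dependence between predictors.

## 5 An extension: randomized tuning

The model in Theorem 3 is tailored to the given ridge sequence. When $s+t>1$, no model can defeat most ridge parameters at once. Take integers $M=M_n\to\infty$ with $M_n=n^{o(1)}$, and put $\mathcal J=\{M+1,\dots,2M\}$. Draw $j$ uniformly from $\mathcal J$, independently of the data and the bandwidth, and set $\lambda_n=e^{-j}$. The method is otherwise unchanged and still needs only one fit.

**Theorem 4.** *Under Assumption 1, for $l\notin\mathcal A^*$, every $\epsilon>0$ and uniformly in $\sigma\in\Sigma$,*
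$$
\Big\{\frac1M\sum_{j\in\mathcal J}\|\partial_lS_{e^{-j}}f^*\|_\rho^2\Big\}^{1/2}
\le CM^{(1-t)_++\epsilon}\,\mathcal E_{c_1M/\log M}(f^*)+O(M^{-\infty}).
$$
*If also Assumption 2 holds, $s+t>1$ and $\mathbb P(\sigma_n\in\Sigma)\to1$, then randomized tuning gives $\mathbb P(\widehat{\mathcal A}_{v_n}=\mathcal A^*)\to1$.*

Randomization therefore gains half a derivative. No admissible tuning rule gains more.

**Theorem 5.** *Let $p\ge3$, $s,t>0$ and $s+t\le1$, and fix $\Sigma$. There are $f^*\in\mathcal C^s(\mathcal X)$ with $\mathcal A^*=\{1,3\}$ and a density $w\in\mathcal C^t(\mathcal X)$, arbitrarily close to uniform in the sup norm, such that*
$$
\|\partial_2S_\lambda f^*\|_\rho\ge c\,m^{1-s-t}
$$
*for all small $\lambda$ and all $\sigma\in\Sigma$. For every admissible tuning with bandwidth in $\Sigma$,*
$$
\mathbb P(\widehat{\mathcal A}_v=\mathcal A^*\text{ for some }v)\to0 .
$$

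The tuning in Theorem 5 may use both the data and the true model.

## 6 Summary

The sparsistency of Gaussian kernel gradient thresholding is governed by the combined smoothness of the regression function and the design. The exact condition is $s+t>3/2$ for prescribed ridge parameters and $s+t>1$ for the best tuning rule.

The results are asymptotic, and the rates are logarithmic in $1/\lambda$. They concern a fixed dimension, a cubic support and a bandwidth of constant order. Diverging dimension and shrinking bandwidth are left open. Other supports would also be of interest, since the extra half derivative arises at the boundary.

## Appendix: technical proofs

Throughout, $\lambda$ is sufficiently small, $M$ is sufficiently large, and constants are uniform in $\sigma\in\Sigma$. Put $\tau=\sigma^{-2}$ and $\gamma(\mathbf x)=e^{-\tau|\mathbf x|^2/2}$. By [18], $\mathcal H_K$ consists of the functions $f=\gamma\sum_\alpha c_\alpha\mathbf x^\alpha$ with
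$$
\|f\|_K^2=\sum_\alpha c_\alpha^2\,\alpha!\,\tau^{-|\alpha|}<\infty .
$$
Write $\|f\|_\lambda^2=\|f\|_\rho^2+\lambda\|f\|_K^2$. The normal equation gives $\|S_\lambda h\|_\lambda\le\|h\|_\rho$. The Nikolskii and Markov inequalities give
$$
\|Q\|_\infty\le Cd^p\|Q\|,\qquad\|Q\|_{C^1}\le Cd^{p+2}\|Q\|\qquad(Q\in\mathcal P_d).\tag{1}
$$

### A.1 Polynomial approximation and sampling error

**Lemma 1.** *There are $c_1,C_1>0$, depending only on $p$ and $\Sigma$, with the following properties.*

*(a) If $f\in\mathcal H_K$ and $d\ge2m$, then both $f$ and $f/\gamma$ are within $Ce^{-d}\|f\|_\lambda$ of $\mathcal P_d$ in $C^1$.*

*(b) If $Q\in\mathcal P_{c_1m}$, then $\|S_\lambda Q-Q\|_{C^1}=O(m^{-\infty})\|Q\|$. For fixed $h\in C^\infty(\mathcal X)$, $\|S_\lambda h-h\|_{C^1}=O(m^{-\infty})$.*

*(c) Fix $\psi\in C^\infty(\mathcal X)$ vanishing for $|x^1|\ge1/2$. Uniformly in $N\ge C_1m$ and in the other coordinates,*
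$$
\int\psi\cos(Nx^1)\,S_\lambda h\,dx^1=O(m^{-\infty})\|h\| .
$$

*Proof.* (a) Both functions are entire and bounded by $\|f\|_Ke^{\tau|\zeta|^2}$ at $\zeta\in\mathbb C^p$. Cauchy's estimate on the polydisc of radius $\sqrt d$ bounds the Taylor remainder in $C^1$ by $Ce^{-(d\log d)/3}\|f\|_K$. Now use $\|f\|_K\le\lambda^{-1/2}\|f\|_\lambda$ and $m\log m\sim\log(1/\lambda)$.

(b) We approximate by $\gamma$ times a polynomial, as in [9]. Let $d=\lfloor c_1m\rfloor$, and let $\Gamma$ be the Taylor polynomial of $1/\gamma$ of degree $d$. Then $\|\gamma\Gamma Q-Q\|_\infty\le Ce^{-d}\|Q\|_\infty$. The coefficients of $\Gamma Q$ are at most $C^d\|Q\|_\infty$, so for small $c_1$,
$$
\|\gamma\Gamma Q\|_K^2\le e^{Cd\log d}\|Q\|_\infty^2\le\lambda^{-1/2}\|Q\|_\infty^2 .
$$
Minimality gives $\|S_\lambda Q-Q\|=O(m^{-\infty})\|Q\|$, and (a) and (1) upgrade this to $C^1$. They also give $\|S_\lambda h\|_{C^1}\le Cm^{p+2}\|h\|$ for all $h$. The second claim follows by Jackson's theorem.

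(c) By (a), replace $S_\lambda h$ with $Q\in\mathcal P_d$, where $d=\lceil2m\rceil$. As a polynomial in $x^1$, it satisfies the Bernstein–Walsh bound $|Q(\zeta)|\le e^{Cd|\operatorname{Im}\zeta|}\|Q\|_\infty$ for $|\zeta|\le3/4$. Cauchy's estimate with radius $k/(4d)$ gives $|\partial_1^kQ|\le(Cd)^k\|Q\|_\infty$ for $|x^1|\le1/2$ and $1\le k\le d$. If $C_1$ is large and $a$ is a positive integer, the binomial series bounds
$$
Y=e^{\mathrm iNx^1}(\mathrm iN+\partial_1)^{-a}Q
$$
by $(2/N)^a\|Q\|_\infty$ on that interval. Since $\partial_1^aY=e^{\mathrm iNx^1}Q$, integrating by parts $a$ times proves the claim. ∎

**Lemma 2.** *For admissible tuning, with probability tending to one,*
$$
\max_l\big|\,\|\widehat g_l\|_n-\|\partial_lS_{\lambda_n}f^*\|_\rho\big|\le n^{-1/3}.
$$

*Proof.* Let $d=\lceil\log(n/\underline\lambda_n)\rceil=n^{o(1)}$, and let $(\psi_i)$ be a $\rho$-orthonormal basis of $\mathcal P_d$. By (1), $\sum_i\psi_i^2\le Cd^{2p}$. Writing $\mathbb D$ for the empirical mean minus the expectation, we have
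$$
\mathbb E\sum_{i,k}\{\mathbb D(\psi_i\psi_k)\}^2+\mathbb E\sum_i\{\mathbb D(y\psi_i)\}^2\le Cd^{4p}/n .
$$
Work on the event that both sums are at most $n^{-0.9}$ and $\mathbb D|y|\le1$. Its probability tends to one, and it does not involve $\lambda$ or $\sigma$.

By Lemma 1(a), every $f\in\mathcal H_K$ is within $C\|f\|_\lambda/n$ of $\mathcal P_d$ in $C^1$. Hence, for all $f,h\in\mathcal H_K$,
$$
|\mathbb D(fh)|\le Cn^{-0.45}\|f\|_\lambda\|h\|_\lambda,\qquad|\mathbb D(yh)|\le Cn^{-0.45}\|h\|_\lambda .
$$
For $\Delta=\widehat f-S_\lambda f^*$, the two normal equations give
$$
\|\Delta\|_\lambda^2=\mathbb D\{(y-\widehat f)\Delta\}\le Cn^{-0.45}(1+\|\Delta\|_\lambda)\|\Delta\|_\lambda .
$$
Thus $\|\Delta\|_{C^1}\le Cd^{p+2}n^{-0.45}$. Finally, $\partial_lS_\lambda f^*$ is uniformly within $C/n$ of a member of $\mathcal P_d$ of norm $O(d^{p+2})$. The empirical and population norms of that polynomial differ by $O(d^{p+2}n^{-0.45})$. ∎

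The next inequality is of classical Bernstein–Markov type. Put $\varphi(z)=\sqrt{1-z^2}$.

**Lemma 3.** *For $0\le b<1$ and a univariate polynomial $Q$ of degree at most $d$,*
$$
\|Q'\|\le C_b\,d^{2-b}\|(\varphi+1/d)^{-b}Q\| .
$$

*Proof.* The Jacobi differential equation gives $\|\varphi^{1-b}Q'\|\le(d+1)\|\varphi^{-b}Q\|$. Since $\|Q'\|_\infty^2\le d^2\|Q'\|^2/2$, at least half of $\|Q'\|^2$ comes from $1-|z|\ge1/(2d^2)$. Hence $\|Q'\|\le Cd^{2-b}\|\varphi^{-b}Q\|$.

On an end interval $J$ of length $\eta$, we have $\sup_JQ^2\le2\eta^{-1}\int_JQ^2+2\eta\|Q'\|^2$. Therefore
$$
\int_J\varphi^{-2b}Q^2\le C\eta^{-b}\int_JQ^2+C\eta^{2-b}\|Q'\|^2 .
$$
Take $\eta=c/d^2$ with $c$ small and absorb the last term. ∎

### A.2 Eigenfunctions

Let $L_k$ be the orthonormal Legendre polynomials, and let $P_k$ be the projection onto degrees at most $k$. We have $\|L_k\|_\infty=L_k(1)=\sqrt{k+1/2}$ and $\|L_k'\|\le Ck^{3/2}$. Let $T$ be the positive, injective operator on $L^2[-1,1]$ with kernel $e^{\tau zz'}$.

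**Lemma 4.** *The operator $T$ has an orthonormal eigenbasis $(e_k)_{k\ge0}$ with nonincreasing eigenvalues $\mu_k$ such that*
$$
\mu_k/\mu_{k-1}\sim\tau/(4k),\qquad\|e_k'\|\le C(k+1)^{3/2}.
$$
*The projection $\Pi_k$ onto $e_0,\dots,e_k$ satisfies*
$$
|\langle(\Pi_k-P_k)L_i,L_j\rangle|\le\frac C{k+1}\,e^{-(|i-k|+|j-k|)/2}.\tag{2}
$$

*Proof.* Let $\mathcal L=-\partial_z(1-z^2)\partial_z-\tau^2z^2$, a bounded perturbation of the Legendre operator. The expression
$$
\mathcal Le^{\tau zz'}=(2\tau zz'+\tau^2z^2z'^2-\tau^2z^2-\tau^2z'^2)\,e^{\tau zz'}
$$
is symmetric in $z$ and $z'$, so $T$ commutes with $\mathcal L$. Choose a common eigenbasis, ordered by the eigenvalues $\xi_k$ of $\mathcal L$. The min–max principle gives $|\xi_k-k(k+1)|\le\tau^2$.

Put $U_{ik}=\langle L_i,e_k\rangle$, with $U_{kk}\ge0$, and $a_d^2=\sum_{|i-k|\ge d}U_{ik}^2$. Then
$$
\{i(i+1)-\xi_k\}U_{ik}=\tau^2\langle L_i,z^2e_k\rangle .
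$$
Multiplication by $z^2$ is a contraction of bandwidth two in the Legendre basis. Hence, for $d\ge1$,
$$
a_d\le\frac{2\tau^2}{d(k+1)}\,a_{d-2};
$$
this is trivial when the factor exceeds one. Iterating, and using $1-U_{kk}\le a_1$, gives
$$
|U_{ik}-1_{\{i=k\}}|\le\frac{Ce^{-|i-k|}}{1+i+k}.\tag{3}
$$
In particular, $\|e_k-L_k\|=O(1/k)$ and $\|e_k'-L_k'\|=O(k^{1/2})$.

Differentiating $\mu_ke_k=Te_k$ and pairing with $e_{k-1}$ yields
$$
\mu_k\langle e_k',e_{k-1}\rangle=\tau\mu_{k-1}\langle ze_k,e_{k-1}\rangle .
$$
The two inner products are $2k+O(k^{1/2})$ and $1/2+O(1/k)$, which gives the ratio. For bounded $k$, (3) confines $e_k$ to a compact set, so $\mu_k$ is bounded below uniformly in $\sigma$. Permuting boundedly many indices thus makes $\mu_k$ nonincreasing and preserves (3).

The entry in (2) equals $\sum_{h\le k}U_{ih}U_{jh}$ if $i>k$, and $-\sum_{h>k}U_{ih}U_{jh}$ if $i\le k$. In both sums $|i-h|=|i-k|+|k-h|$ and $i+h\ge k$, so (3) implies (2). ∎

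### A.3 Resolvent estimates

Write $\mathbf x=(u,z)$ with $z=x^l$, and put $\Lambda=\lambda(T^{\otimes p})^{-1}$. For a function $W$ bounded above and away from zero, let $R_W=(W+\Lambda)^{-1}$. The normal equation reads
$$
S_\lambda f=\gamma R_W(Wf/\gamma),\qquad W=w\gamma^2.\tag{4}
$$
With $T_W=W^{1/2}T^{\otimes p}W^{1/2}$, we also have
$$
R_W=W^{-1/2}\,T_W(T_W+\lambda)^{-1}\,W^{-1/2}.\tag{5}
$$

Put $\delta(z)=\sqrt{(1-z)/2}$, $W_+(u)=W(u,1)$ and $V=W-W_+$. In this subsection we assume $|V|\le C\delta^\theta$ for some $\theta>0$, which follows from Assumption 1. The same results hold at the endpoint $z=-1$.

**Lemma 5.** *For $0\le b<1/2$, $\|\delta^{-b}R_WG\|\le C\|\delta^{-b}G\|$ uniformly in $\lambda$.*

*Proof.* Let $\widetilde L_k$ be $\sqrt{1-z}$ times the orthonormal Jacobi polynomial with parameters $(1,0)$. These functions are orthonormal in $L^2[-1,1]$, and
$$
|L_k|+|\widetilde L_k|\le C\varphi^{-1/2}
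$$
by [19, Theorem 7.32.2]. Inserting the Jacobi identity $P_k^{(0,0)}-P_{k+1}^{(0,0)}=(1-z)P_k^{(1,0)}$ into the Christoffel–Darboux formula shows that the projection $P_k$ has kernel
$$
\sqrt{\frac{k+1}{k+1/2}}\ \frac{L_k(z)\delta(z')\widetilde L_k(z')-\delta(z)\widetilde L_k(z)L_k(z')}{z-z'} .
$$

Let $g$ be supported in $I_i=\{2^{-i-1}<\delta\le2^{-i}\}$, and let $\delta(z)\le2^{-i-2}$. Then $z-z'\asymp4^{-i}$ for $z'\in I_i$. The kernel formula and (2) give
$$
|\Pi_kg(z)|\le\frac{C2^i}{\delta(z)^{1/2}}\Big\{|\langle a_zg,\widetilde L_k\rangle|+|\langle b_zg,L_k\rangle|+\sum_{h\in\mathbb Z}e^{-|h|/2}|\langle g,L_{k+h}\rangle|\Big\}.\tag{6}
$$
Here $a_z,b_z$ are functions bounded by one and independent of $k$, and $L_k=0$ for $k<0$. Each inner product is at most $C2^{-i/2}\|g\|$. Therefore
$$
\|1_{I_{i'}}\Pi_k1_{I_i}\|\le C\min\{1,2^{(i-i')/2}\}.
$$
Schur's test shows that $\Pi_k$ is uniformly bounded for the norm $\|\delta^{-b}\cdot\|$ when $0<b<1/2$. The case $b=0$ is trivial.

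The same bound holds for
$$
Z_\eta=T(T+\eta)^{-1}=\int_{\mathbb R}1_{\{T>\eta e^\vartheta\}}\,\frac{e^\vartheta}{(1+e^\vartheta)^2}\,d\vartheta .\tag{7}
$$
By (5), $W_+^{1/2}R_{W_+}W_+^{1/2}$ is the direct sum of the operators $Z_{\lambda/\nu}$, where $\nu$ runs over the eigenvalues of $W_+^{1/2}T^{\otimes(p-1)}W_+^{1/2}$. Thus the lemma holds for $W_+$. Finally, the identity
$$
R_W=R_{W_+}-R_{W_+}VR_W\tag{8}
$$
gives
$$
\|\delta^{-b}R_WG\|\le C\|\delta^{-b}G\|+C\|\delta^{-(b-\theta)_+}R_WG\| .
$$
Finitely many iterations reduce the claim to $b=0$. ∎

To pass beyond $b=1/2$, we treat all ridge parameters on the grid together. For a sequence $G=(G_j)_{j\in\mathcal J}$, put
$$
\widehat G_r=\frac1M\sum_jG_je^{-2\pi\mathrm ijr/M},\qquad r\in\mathbb Z/M\mathbb Z,
$$
and let $|r|$ be the cyclic distance to zero. With $\bar\delta=\max(\delta,1/M)$, define
$$
\|G\|_*^2=\sum_r\int\omega\,|\widehat G_r|^2,\qquad\omega(z,r)=\bar\delta^{-2}\min(M\bar\delta,\,1+|r|).
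$$
By Parseval's identity,
$$
\frac1M\sum_j\|G_j/\bar\delta\|^2\le\|G\|_*^2,\tag{9}
$$
with equality for constant sequences. We let $R_W$ act on $G_j$ with $\lambda=e^{-j}$.

**Lemma 6.** $\|R_WG\|_*\le C(\log M)^C\|G\|_*$.

*Proof.* We start with two facts about scalar sequences $(c_j)$. By Cauchy–Schwarz,
$$
\max_j|c_j|^2\le C\log M\sum_r(1+|r|)|\widehat c_r|^2.\tag{10}
$$
Next, let $\pi_D(r)=\min(D,1+|r|)$ with $D\ge1$. The Fourier coefficients of the indicator of a subinterval of $\mathcal J$ are $O(1/(1+|r|))$. Considering whether $1+|r|$ exceeds $2(1+|r'|)$ shows that
$$
\frac{\sqrt{\pi_D(r)/\pi_D(r')}}{1+|r-r'|}\le\frac C{1+|r-r'|}+\frac C{\sqrt{(1+|r|)(1+|r'|)}} .
$$
Both matrices on the right have norm $O(\log M)$. By convexity, multiplication by any monotone sequence in $[0,1]$ has norm $O(\log M)$ for the weight $\pi_D$.

Diagonalizing (5) gives the same bound for $R_W$. It also holds for $(g_j)\mapsto(\Pi_{k_j}g_j)$ whenever $k_j$ is nondecreasing, with the convention $\Pi_{-1}=0$.

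Suppose in addition that $k_j$ takes each nonnegative value at most $B$ times, where $B\ge1$. We claim that
$$
\|(\Pi_{k_j}g_j)\|_*\le C\sqrt B\,(\log M)^2\|g\|_*.\tag{11}
$$
First let every $g_j$ be supported in one zone $I_i$ with $2^i\le M$. There $\omega\asymp4^i\pi_D$, with $D=M2^{-i}$. On $\{\delta>2^{-i-2}\}$ we have $\omega\le C4^i\pi_D$. That region therefore contributes at most $C(\log M)^2\|g\|_*^2$ to the squared norm.

For the remaining region, let $(\psi_k)$ be any of the orthonormal systems in (6). Split $g$ into the frequencies with $1+|r|>D$ and those with $1+|r|\le D$. For the first part, use $\|1_{I_i}\psi_k\|^2\le C2^{-i}$. For the second, use (10) for each $k$, followed by Bessel's inequality. This gives
$$
\frac1M\sum_{j:k_j\ge0}|\langle g_j,\psi_{k_j}\rangle|^2\le\frac{CB\log M}M\sum_r\pi_D(r)\|\widehat g_r\|^2\le\frac{CB\log M}{4^iM}\|g\|_*^2 .
$$
The same bound holds with $a_zg_j$ or $b_zg_j$ on the left. By (6) and $\omega\le M/\bar\delta$, the region $\{\delta\le2^{-i-2}\}$ contributes at most
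$$
CB\log M\,\|g\|_*^2\int\frac{dz}{\delta\bar\delta}\le CB(\log M)^2\|g\|_*^2 .
$$
For $g$ supported in $\{\delta\le1/M\}$ the bound is trivial, since $\omega$ equals its maximum $M^2$ there. Summing over the $O(\log M)$ zones proves (11).

In (7) with $\eta=e^{-j}/\nu$, the spectral projection is $\Pi_{k_j}$ with $k_j$ nondecreasing. By Lemma 4 and $\nu\le C$, we have $k_j\le C(M+|\vartheta|)$. A value $k\ge0$ occurs at most $1+\log(\mu_k/\mu_{k+1})\le C\log(k+2)$ times. Integrating (11) over $\vartheta$ proves the lemma for $W_+$.

Finally, put $\omega_0=1+|r|$ and $\omega_\kappa=\omega_0^{1-\kappa}\omega^\kappa$ for $0\le\kappa\le1$. Note that $1\le\omega/\omega_0\le\bar\delta^{-2}$. A norm bound on two weighted $L^2$ spaces also holds for the geometric means of the weights [17]. Hence $R_{W_+}$ has norm at most $C(\log M)^C$ for every $\omega_\kappa$. Multiplication by $V$ is bounded from the weight $\omega_\kappa$ to $\omega_{\kappa'}$ when $\kappa'\le\kappa+\theta$. Starting from the bound on $R_W$ for $\omega_0$, finitely many applications of (8) reach $\kappa=1$. ∎

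### A.4 Proofs of the theorems

**Proof of Theorem 1.** The Lebesgue projection of $f^*$ onto $\mathcal P_{c_1m}$ does not depend on $z$. By Lemma 1(b), its spurious gradient is $O(m^{-\infty})$. After subtracting it, it suffices to prove the bound $Cm^{(3/2-t+\epsilon)_+}$ for all $f^*=f^*(u)$ with $\|f^*\|=1$.

By (4), $S_\lambda f^*=\gamma F$, where $F=R_WG$ and $G=w\gamma f^*$. Since $\|F\|\le C$, we only need to bound $\|\partial_zF\|$.

A linear Jackson operator in $z$ [3] gives $W_N$ and $G_N$, polynomials in $z$ of degree at most $N$, with
$$
|W-W_N|\le CN^{-t},\qquad|G-G_N|\le CN^{-t}|f^*| .
$$
For large $N$ put $F_N=R_{W_N}G_N$, a bounded function. Then
$$
F-F_N=R_W\{G-G_N-(W-W_N)F_N\}.\tag{12}
$$

We next show that $F_N$ is nearly a polynomial in $z$. Let $\beta=\sup W_N$ and $Y=R_\beta(\beta-W_N)$. The norm of $Y$ is at most a constant smaller than one, and
$$
F_N=\sum_{i\ge0}Y^iR_\beta G_N .
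$$
By (2), both $(1-P_{k+N})\Pi_k$ and $(1-\Pi_{k+N})P_k$ have norm at most $Ce^{-N/2}$. Moreover, $R_\beta$ commutes with every $\Pi_k$, and $W_N$ raises the degree by at most $N$. Hence $\|(1-\Pi_{k+3N})Y\Pi_k\|\le Ce^{-N/2}$, and by induction
$$
\|(1-\Pi_{3N(i+1)})Y^iR_\beta G_N\|\le C(i+1)e^{-N/2}.
$$
Fix $\epsilon\in(0,1/2)$ and truncate the series at $i=\lceil\log^2N\rceil$. We obtain $Q_N$, of degree at most $N^{1+\epsilon}$ in $z$, with $\|F_N-Q_N\|=O(N^{-\infty})$ uniformly in $\lambda$.

Let $N_0\le N_1$ be large powers of two with $N_1\ge2m$. By Lemma 1(a), $F$ is within $Ce^{-N_1}$ in $C^1$ of some $Q\in\mathcal P_{N_1}$. Apply Lemma 3, for each $u$, to $Q_{N_0}$, to the differences $Q_{2N}-Q_N$, and to $Q-Q_{N_1}$. For $0\le b<1$ this gives
$$
\|\partial_zF\|\le CN_0^3+C\sum_{N_0\le N\le N_1}N^{2-b+2\epsilon}\,\|(\varphi+1/N)^{-b}(F-F_N)\|,\tag{13}
$$
where the sum runs over powers of two.

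Take $b=1/2-\epsilon$. Lemma 5 at both endpoints gives $\|\varphi^{-b}F\|\le C$. Together with (12), it also gives
$$
\|\varphi^{-b}(F-F_N)\|\le CN^{-t}\{1+\|\varphi^{-b}(F-F_N)\|\}.
$$
The left side is thus $O(N^{-t})$ once $N$ exceeds a constant. Choose $N_0$ constant and $N_1\asymp m$. Then (13) is at most $C+C\sum_NN^{3/2-t+3\epsilon}$, and the result follows because $\epsilon$ is arbitrary. ∎

**Proof of Theorem 2.** For $l\in\mathcal A^*$, there is a smooth $\psi$, compactly supported in the open cube, with $\int f^*\partial_l\psi\ne0$. Lemma 1(b) implies $S_\lambda f^*\to f^*$ in $L^2$, uniformly in $\sigma$. Integration by parts then bounds $\|\partial_lS_\lambda f^*\|_\rho$ away from zero.

For $l\notin\mathcal A^*$, Theorem 1 bounds this norm by a negative power of $m$ in case (a), and by $o(1)$ in case (b). Since $v_n\asymp1/\log m$, and $v_n\ge1/\log n$ with probability tending to one, Lemma 2 proves both claims. ∎

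In the two constructions below, $x=x^1$ and $z=x^2$. We fix a nonzero even $\chi\in C_c^\infty(-1/2,1/2)$ with $0\le\chi\le1$.

We also use an elementary criterion. Suppose $N_{i+1}\ge2N_i$, $0<s<2$, $\|h_i\|_\infty\le CN_i^{-s}$ and $\|h_i\|_{C^2}\le CN_i^{2-s}$. Then $\sum_ih_i\in\mathcal C^s$, because its second differences at step $\eta$ are at most
$$
C\sum_iN_i^{-s}\min(1,N_i^2\eta^2)\le C\eta^s .\tag{14}
$$

**Proof of Theorem 3.** We begin in one dimension. Let $k+1$ be an index minimizing $|\log(\mu_{k+1}/\lambda)|$. Lemma 4 gives $k\sim m$, $\mu_k/\lambda\ge c\sqrt m$ and $\mu_{k+2}/\lambda\le C/\sqrt m$. For $\eta\asymp\lambda$, summing over the eigenfunctions and using (2), we get
$$
Z_\eta=(1-\kappa)P_k+\kappa P_{k+1}+\widetilde Z,\qquad\|(\widetilde Zq)'\|\le Cm\|q\|,\tag{15}
$$
where $\kappa=\mu_{k+1}/(\mu_{k+1}+\eta)$.

Let $q$ be supported in $[-1/2,1/2]$. On $|z|\ge3/4$, the Christoffel–Darboux formula writes $P_kq$ as a combination of $L_k$ and $L_{k+1}$ whose coefficients have $C^1$ norm $O(\|q\|)$. On $|z|\le3/4$, use $\|\varphi(P_kq)'\|\le(k+1)\|q\|$. The same applies to $P_{k+1}$, so
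$$
\|(Z_\eta q)'\|\le Cm^{3/2}\|q\|.\tag{16}
$$

Now take $q_k=\chi L_{k+1}'/k$. Bernstein's inequality gives $\|q_k\|_{C^a}\le C_ak^a$ for $a\ge0$. Darboux's formula [19, Theorem 8.21.8] gives $\int\chi(L_{k+1}')^2\asymp k^2$. Since $q_k$ has the parity of $k$, we have $P_{k+1}q_k=P_kq_k$ and
$$
P_kq_k(1)=\frac{\langle q_k,L_{k+1}'\rangle}{2L_{k+1}(1)}\asymp k^{1/2}.
$$
For $i<k$ with $k-i$ odd, integration by parts yields
$$
\langle(P_kq_k)',L_i\rangle=2L_i(1)P_kq_k(1)+\langle q_k',L_i\rangle .
$$
Bessel's inequality gives $\|(P_kq_k)'\|\ge ck^{3/2}-Ck$. By (15),
$$
\|(Z_\eta q_k)'\|\ge cm^{3/2}.\tag{17}
$$

We next perturb a smooth model. Let $\epsilon_0$ be a small constant. Let $g^0(x)$ and $W^0(x,z)$ be smooth, with $\|W^0-1\|_\infty<\epsilon_0$ and $W^0=1$ for $|z|\ge1/2$. Put $N=2C_1m$ and
$$
g=g^0+m^{-s}\chi(x)\cos(Nx),\qquad
W=W^0+m^{-t}\chi(x)\cos(Nx)\,e^{-\tau z^2/2}q_k(z).
$$
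Take $w\propto W/\gamma^2$. We claim that, for all sufficiently small $\lambda$,
$$
\|\partial_zS_\lambda g\|\ge c_0m^{3/2-s-t},\tag{18}
$$
with $c_0$ independent of $g^0$ and $W^0$.

The normalizing constant of $w$ only rescales $\Lambda$ in (4), by a factor of order one. Use this rescaled $\Lambda$ in all resolvents, and put
$$
F=R_W(Wg/\gamma),\qquad F^0=R_{W^0}(W^0g/\gamma).
$$
Then $\gamma F^0$ is the fit of $g$ under a fixed smooth density, with a ridge parameter of order $\lambda$. By Lemma 1(c) and self-adjointness, the fit of $\chi(x)\cos(Nx)$ under that density is $O(m^{-\infty})$ in $L^2$. By Lemma 1(a) and (1), the same holds in $C^1$. Lemma 1(b) now gives $\|\gamma F^0-g^0\|_{C^1}=O(m^{-\infty})$.

It follows that $F-F^0=R_WH$, where
$$
H=(W-W^0)(g/\gamma-F^0)=m^{-s-t}a(u)q_k(z)+O(m^{-\infty})
$$
and $a(u)=e^{\tau|u|^2/2}\chi^2(x)\cos^2(Nx)$. Also,
$$
R_WH=R_1\{H-(W-1)R_WH\},
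$$
and the function in braces vanishes for $|z|\ge1/2$.

Integrate in $u$ against the leading eigenfunction of $T^{\otimes(p-1)}$, which is positive because the kernel is. The result is
$$
m^{-s-t}Z_\eta(\alpha q_k+\widetilde q),
$$
where $\eta\asymp\lambda$, $\alpha\ge c>0$, and $\widetilde q$ is supported in $[-1/2,1/2]$ with $\|\widetilde q\|\le C\epsilon_0$. For small $\epsilon_0$, (16) and (17) give $\|\partial_z(F-F^0)\|\ge cm^{3/2-s-t}$. Since $\|F-F^0\|\le Cm^{-s-t}$, this proves (18).

Start from $g^0=0$ and $W^0=1$, and repeat the perturbation at $\lambda_{n_1},\lambda_{n_2},\dots$. At fixed $\lambda$, the fit depends continuously in $\mathcal H_K$ on $(g,w)$ in the sup norm. We can therefore choose $n_i$ increasing so fast that:

- the resolutions $m$ at least double at each step;
- the total perturbation of $W$ is below $\epsilon_0$;
- later steps reduce each bound (18) by at most half.

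By (14), the limits satisfy $g\in\mathcal C^s$ and $w\in\mathcal C^t$.

Finally, put $f^*=g(x^1)+\epsilon_1x^3$. The density is smooth in $x^3$, so Theorem 1 gives $\|\partial_3S_\lambda g\|_\rho\to0$. Lemma 1(b) gives $S_\lambda x^3\to x^3$ in $C^1$. Thus $\|\partial_3S_\lambda f^*\|_\rho\to\epsilon_1$, while the stated lower bound for $\partial_2$ holds along the subsequence. For small $\epsilon_1>0$, Lemma 2 gives $\|\widehat g_2\|_n>\|\widehat g_3\|_n$ with probability tending to one along it. On that event no threshold selects $\{1,3\}$. ∎

**Proof of Theorem 4.** Subtract the projection of $f^*$ onto $\mathcal P_{c_1M/\log M}$, which is the same for all $j\in\mathcal J$. Then normalize and use the notation of the proof of Theorem 1.

Regard $G$ and $G_N$ as constant sequences. Since $\int\bar\delta^{-2}dz\le C\log M$,
$$
\|G\|_*\le C\sqrt{\log M},\qquad\|G-G_N\|_*\le CN^{-t}\sqrt{\log M}.
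$$
Multiplication by $W-W_N$ has norm $O(N^{-t})$ for $\|\cdot\|_*$. Lemma 6 and (12) give
$$
\|F-F_N\|_*\le C(\log M)^CN^{-t}(1+\|F-F_N\|_*).
$$
For $N\ge M^\epsilon$ the last term can be absorbed. By (9) at both endpoints, for $M^\epsilon\le N\le2M$,
$$
\Big\{\frac1M\sum_j\|(\varphi+1/N)^{-1}(F-F_N)_j\|^2\Big\}^{1/2}\le C(\log M)^CN^{-t}.
$$
Apply (13) for each $j$, with $b=1-\epsilon$, $N_0\in[M^\epsilon,2M^\epsilon]$ and $N_1\in[M,2M]$. Minkowski's inequality bounds the root mean square of $\|\partial_zF\|$ by $CM^{(1-t)_++4\epsilon}$. This proves the first claim.

If $s+t>1$, the resulting bound is a negative power of $M$, whereas $v_n\asymp1/\log M$. Conditionally on the data and the bandwidth, Markov's inequality shows that the squared spurious gradient norms are below $v_n/2$ with probability tending to one. Conclude as in the proof of Theorem 2. ∎

**Proof of Theorem 5.** Let $A$ be a large constant. For $i\ge2$ put $N_i=A^i$, $D_i=A^{i-3/2}$ and $\chi_i(z)=\chi(z-(-1)^i/2)$. Consecutive $\chi_i$ have disjoint supports. Define
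$$
g(x)=\chi(x)\sum_iN_i^{-s}\cos(N_ix),\qquad w\propto1+\sum_ih_i,
$$
where
$$
h_i=N_i^{-t}\chi(x)\cos(N_ix)\,\chi_i(z)\cos(D_iz).
$$
By (14), $g\in\mathcal C^s$ and $w\in\mathcal C^t$. The density tends uniformly to a constant as $A\to\infty$. Below, $c$ and $C$ do not depend on $A$, while the $O(m^{-\infty})$ terms may.

Given $\lambda$, choose $j$ with $A^{j-5/4}\le m<A^{j-1/4}$. Put $f=S_\lambda g$, $r=g-f$ and
$$
\Psi(z)=\chi_j(z)\sin(D_jz)/D_j .
$$
Both $D_j$ and $N_{j-2}$ are at most $A^{-1/4}m$. Approximate the trigonometric factors by Taylor polynomials and the cutoffs by Jackson's theorem. For large $A$, this shows that $\Psi'$ and the part of $g$ with $i\le j-2$ are within $O(m^{-\infty})$ of $\mathcal P_{c_1m}$. Lemma 1(b) and self-adjointness give
$$
\|r\|\le CN_{j-1}^{-s}+O(m^{-\infty}),\qquad
\int wr\Psi'=\int wg(\Psi'-S_\lambda\Psi')=O(m^{-\infty}).\tag{19}
$$

We split the integral in (19) at the index $j$. Let $w_<=1+\sum_{i<j}h_i$. On the support of $\Psi$ the term $h_{j-1}$ vanishes. Since $t<1$, we have $|\partial_zw_<|\le CN_{j-2}^{-t}D_{j-2}$ there. Integration by parts in $z$ gives
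$$
\Big|\int w_<r\Psi'\Big|\le\frac C{D_j}\|\partial_zf\|+CA^{s+2t-2}N_j^{-s-t}+O(m^{-\infty}).\tag{20}
$$

For $i\ge j$ we have $N_i\ge A^{1/4}m\ge C_1m$, so Lemma 1(c) gives $\sum_{i\ge j}\int h_if\Psi'=O(m^{-\infty})$. Each $\int h_ig\Psi'$ factors into an integral in $x$ and an integral in $z$. Rapid decay of the Fourier transforms of the cutoffs shows that the terms with $i>j$ sum to $O(m^{-\infty})$. For $i=j$ it gives
$$
\int h_jg\Psi'=2^{p-2}\Big(\tfrac12\int\chi^2\Big)^2N_j^{-s-t}\{1+o(1)\}.
$$
Combining these estimates with (19) and (20), for small $\lambda$,
$$
\frac C{D_j}\|\partial_zf\|\ge(c-CA^{s+2t-2})N_j^{-s-t}.
$$
As $s+2t-2<0$, the factor in parentheses is positive for large $A$. Hence $\|\partial_2S_\lambda g\|\ge c_Am^{1-s-t}$, uniformly in $\sigma\in\Sigma$.

Put $f^*=g(x^1)+\epsilon_1x^3$ with $\epsilon_1>0$ small. The last paragraph of the proof of Theorem 3 now applies to all small $\lambda$ and all $\sigma\in\Sigma$, and gives both claims. ∎

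## References

[1] C. Canuto and A. Quarteroni. Approximation results for orthogonal polynomials in Sobolev spaces. *Mathematics of Computation*, **38**:67–86, 1982.

[2] S. Demko, W. Moss, and P. Smith. Decay rates for inverses of band matrices. *Mathematics of Computation*, **43**:491–499, 1984.

[3] R. DeVore and G. Lorentz. *Constructive Approximation*. Springer, 1993.

[4] S. Fischer and I. Steinwart. Sobolev norm learning rates for regularized least-squares algorithms. *Journal of Machine Learning Research*, **21**, 2020.

[5] K. Fukumizu and C. Leng. Gradient-based kernel dimension reduction for regression. *Journal of the American Statistical Association*, **109**:359–370, 2014.

[6] X. He, J. Wang, and S. Lv. Efficient kernel-based variable selection with sparsistency. arXiv:1802.09246, 2018.

[7] Y. Hou and Y. Li. Kernel ridge regression over Hölder classes: function and derivative losses. arXiv:2607.26065, 2026.

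[8] M. Jordan, K. Liu, and F. Ruan. On the self-penalization phenomenon in feature selection. arXiv:2110.05852, 2021.

[9] H. Lin and M. Reimherr. Misspecified spectral algorithms with fixed-bandwidth Gaussian kernels are minimax optimal. arXiv:2501.10870, 2025.

[10] Z. Liu and M. Li. On the estimation of derivatives using plug-in kernel ridge regression estimators. arXiv:2006.01350, 2020.

[11] H. Q. Minh. Some properties of Gaussian reproducing kernel Hilbert spaces and their implications for function approximation and learning theory. *Constructive Approximation*, **32**:307–338, 2010.

[12] B. Muckenhoupt. Mean convergence of Jacobi series. *Proceedings of the American Mathematical Society*, **23**:306–310, 1969.

[13] H. Pollard. The mean convergence of orthogonal series I. *Transactions of the American Mathematical Society*, **62**:387–403, 1947.

[14] L. Rosasco, S. Villa, S. Mosci, M. Santoro, and A. Verri. Nonparametric sparsity and regularization. *Journal of Machine Learning Research*, **14**:1665–1714, 2013.

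[15] R. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*, **48**:1514–1538, 2020.

[16] D. Slepian and H. Pollak. Prolate spheroidal wave functions, Fourier analysis and uncertainty I. *Bell System Technical Journal*, **40**:43–63, 1961.

[17] E. Stein and G. Weiss. Interpolation of operators with change of measures. *Transactions of the American Mathematical Society*, **87**:159–172, 1958.

[18] I. Steinwart, D. Hush, and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory*, **52**:4635–4643, 2006.

[19] G. Szegő. *Orthogonal Polynomials*, fourth edition. American Mathematical Society, 1975.

[20] L. Yang, S. Lv, and J. Wang. Model-free variable selection in reproducing kernel Hilbert space. *Journal of Machine Learning Research*, **17**:1–24, 2016.

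[21] L. Zhu, D. Davis, D. Drusvyatskiy, and M. Fazel. Iteratively reweighted kernel machines efficiently learn sparse functions. arXiv:2505.08277, 2025.
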